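\documentclass[onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\io}{\mathrm{o}}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Optimal protocols for many inputs: the least heat of an overdamped
operation with auxiliary coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small system that processes information is driven by the same protocol
whatever its input. Optimal transport gives the least heat released in finite
time between two states, but does not see which input goes to which output.
We solve the problem in which this is prescribed as well. The setting is
overdamped Langevin dynamics, bounded end densities of finite variance, and
arbitrarily stiff potentials that may couple the system to auxiliary
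coordinates. In the limit of vanishing error, the infimum of the mean heat is
the entropy decrease plus the value of a convex transport problem for position
and posterior probability. The dual problem is governed by Burgers equation
with one additional term. The lower bound holds with or without auxiliary
coordinates; the protocols that approach it use them. We evaluate the optimum
for operations that lose no information, and for a one-dimensional Gaussian
memory, whose least dissipation at a prescribed imperfect correlation vanishes
beyond a finite time.
\end{abstract}

\maketitle

Landauer's principle ties the heat released by a computation to the entropy
removed from the device~\cite{Landauer}. It does not say what it costs to
finish within a time $T$. Schmiedl and Seifert found optimal finite-time
protocols for harmonic traps~\cite{SS}. Aurell, Mej\'ia-Monasterio and
Muratore-Ginanneschi then reduced the general overdamped problem to Burgers
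equation and mass transport~\cite{AMM}; see also \cite{AGMMM,BB}. With mobility
and thermal energy set to one, their least mean heat between the densities
$\rho_\io$ and $\rho_\ff$ is
\begin{equation}\label{old}
-\Delta S+\frac{W_2^2(\rho_\io,\rho_\ff)}{T}\ .
\end{equation}
Here $S(\rho)=-\int\rho\ln\rho$, $\Delta S=S(\rho_\ff)-S(\rho_\io)$, and $W_2$
is the quadratic Wasserstein distance. This result has been developed into
finite-time erasure bounds~\cite{PEB}, speed limits~\cite{NI}, and versions for
jump processes~\cite{VS} and inertial particles~\cite{SBM}.

A gate has to do more than connect two densities. It must take each of several
initial states to its own final state, without being told which one is present.
For the negation of an unbiased bit $\rho_\io=\rho_\ff$, and (\ref{old}) is
zero. Owen, Kolchinsky and Wolpert showed that hidden states allow any
stochastic map on a finite set to be carried out quasistatically~\cite{OKW}.
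In finite time, Klinger and Rotskoff have cast multi-bit gates as transport
problems~\cite{KR}, and the transport of several measures by one kernel has been
studied by Wang and Zhang~\cite{WZ}. To our knowledge, the exact finite-time
cost of a general operation has not been determined.

In this Letter we determine it, when the controller may use auxiliary
coordinates that start in equilibrium. Formula (\ref{old}) is the case of a
single input. The natural guess, which keeps the quadratic cost and restricts
the couplings to those that perform the operation, turns out to be only an upper
bound. Thermal noise can do part of the transport, and is paid for with the
information that the operation is allowed to lose. The exact balance is
expressed by a new term in Burgers equation.

%%%%%
\textit{Stochastic thermodynamics of an operation:}
Let $x\in\R^d$ describe the system, let $z\in\R^n$ be auxiliary coordinates,
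and let $\xi=(x,z)$ obey
\begin{equation}\label{sde}
d\xi_t=-\nabla U(\xi_t,t)\,dt+\sqrt2\,dw_t\ ,\qquad 0\le t\le T\ .
\end{equation}
A \emph{protocol} consists of an integer $n\ge0$, a potential $U$ and a rest
density $\nu>0$ on $\R^n$. The potential is smooth apart from finitely many
jumps in time, and $\nabla U$ is Lipschitz in $\xi$, uniformly in $t$. The
density $\nu$ has a finite second moment and $\nabla\ln\nu$ is Lipschitz.
Initially $z_0$ has law $\nu$ and is independent of $x_0$. We write $\mathsf P$
for the Markov operator that takes the density of $x_0$ to that of $x_T$. It is
a contraction of $L^1$.

An \emph{operation} consists of two bounded probability densities
$\rho_\io,\rho_\ff$ on $\R^d$ with finite second moments, and two functions
$c_i\in L^2(\rho_i;\R^k)$, $i\in\{\io,\ff\}$. A sequence of protocols
\emph{performs} it if
\begin{equation}\label{task}
\mathsf P\rho_\io\to\rho_\ff\ ,\qquad
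\mathsf P(c_\io\rho_\io)\to c_\ff\rho_\ff
\end{equation}
against bounded continuous functions. The main example has $k$ inputs with
probabilities $p_a$, and asks that $\rho^a_\io$ be taken to $\rho^a_\ff$ for
every $a$. Then $\rho_i=\sum_ap_a\rho_i^a$, and $c_i^a=p_a\rho_i^a/\rho_i$ is
the posterior probability of input $a$.

Let $x_0$ have law $\rho_\io$. We use the following standard
facts~\cite{Follmer,AGMMM}. For $t>0$ the density $m_t$ of $\xi_t$ is smooth
and positive. The current velocity $u=-\nabla U-\nabla\ln m$ gives a finite
entropy production $\Sigma=\int_0^T\av{|u|^2}dt$. The mean of the heat
$\delta Q=-\int\nabla U\circ d\xi$~\cite{Sekimoto} is $\Sigma-S(m_T)+S(m_0)$.
We also charge the heat that $z$ releases when it relaxes afterwards in the
potential $-\ln\nu$. The total is
\begin{equation}\label{heat}
Q=\av{\delta Q}+\av{\ln\nu(z_0)-\ln\nu(z_T)}
=\Sigma+\KL(m_T|\mathsf P\rho_\io\otimes\nu)-S(\mathsf P\rho_\io)+S(\rho_\io)\ ,
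\end{equation}
where $\KL$ is the relative entropy. In the main example $Q$ is the heat
averaged over the inputs. The least heat $Q_*$ is the infimum of $\liminf Q$
over all sequences that perform the operation, and is $+\infty$ if there are
none.

%%%%%
\textit{Burgers equation with an information term:}
What the state remembers of the input is
$C(\xi,t)=\av{c_\io(x_0)\,|\,\xi_t=\xi}$. Since both $m$ and $Cm$ solve the
Fokker--Planck equation,
\begin{equation}\label{posterior}
\mathfrak LC:=\partial_tC+u\cdot\nabla C-\dv_m\nabla C=0\ ,\qquad
\dv_mR:=m^{-1}\nabla\cdot(mR)\ .
\end{equation}
By martingale convergence, $C_t=C(\xi_t,t)$ tends to $c_\io(x_0)$ in $L^2$ as
$t\downarrow0$. Multiplying (\ref{posterior}) by $mC$ and integrating gives
$\av{|C_T|^2}+2\int_0^T\av{|\nabla C|^2}dt=\av{|c_\io|^2}$. For bounded
$c_\io$ this is justified by inserting a squared spatial cutoff and removing it,
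and it extends to $L^2$ by density.

Put $\Omega=\R^d\times\R^k\times[0,T]$. Let $\mathcal F$ be the space of
functions $\psi(x,c,t)$ spanned by $C_c^\infty(\Omega)$, $|c|^2$ and $t$. They
need not vanish at $t=0,T$. Write $H=\nabla_c^2\psi$, and let
$B=\nabla_c\nabla_x\psi$, a $k\times d$ matrix. The same integration by parts
gives
\begin{equation}\label{chain}
\frac{d}{dt}\av{\psi(x_t,C_t,t)}=
\av{\partial_t\psi+u_x\cdot\nabla_x\psi-B:\nabla_xC-H:\nabla C\,\nabla C^{\top}}\ .
\end{equation}
We call $\psi$ a \emph{subsolution} if, everywhere, $H>0$ and
\begin{equation}\label{burgers}
\partial_t\psi+\tfrac12|\nabla_x\psi|^2+\tfrac14\tr\big(B^\top H^{-1}B\big)\le0\ .
\end{equation}
With equality and without the last term, this is the Burgers equation
of~\cite{AMM}. Since $\nabla C\,\nabla C^\top\ge\nabla_xC\,\nabla_xC^\top$,
completing two squares in (\ref{chain}) shows that every subsolution in
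$\mathcal F$ satisfies
\begin{equation}\label{verify}
\av{\psi(x_T,C_T,T)-\psi(x_0,C_0,0)}\le\tfrac12\Sigma\ .
\end{equation}

Equation (\ref{chain}) also says that the law $\mu$ of $(x_t,C_t)$ solves
\begin{equation}\label{transport}
\partial_t\mu+\nabla_x\cdot(v\mu)+\nabla_c\nabla_x:(G\mu)+\nabla_c^2:(K\mu)=0\ ,
\qquad K\ge GG^\top\ ,
\end{equation}
where $v,G,K$ are conditional means of $u_x$, $\nabla_xC$ and
$\nabla C\,\nabla C^\top$. This replaces the equation of mass transport. We
need its weak form. Let $\mu_i$ be the law of $(x,c_i(x))$ under $\rho_i$, and
put $[\psi]=\int\psi(\cdot,T)\,d\mu_\ff-\int\psi(\cdot,0)\,d\mu_\io$. A
\emph{flow} is a collection of finite measures $\mu$, $j=v\mu$, $\Gamma$,
$\mathsf K$ on $\Omega$ such that, for all $\psi\in C_c^\infty(\Omega)$,
\begin{equation}\label{flow}
[\psi]=\int\big(\partial_t\psi\,d\mu+\nabla_x\psi\cdot dj-B:d\Gamma-H:d\mathsf K\big)\ ,
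\qquad
\begin{pmatrix}\mu I&\Gamma^\top\\ \Gamma&\mathsf K\end{pmatrix}\ge0\ .
\end{equation}
Its action is $\mathcal A=\int|v|^2d\mu$. Minimizing $\mathcal A$ is a convex
problem, in which neither the potential nor the auxiliary coordinates appear.

%%%%%
\textit{Optimal heat for a given operation:}
Our main result is that nothing has been lost in passing to (\ref{burgers}) and
(\ref{transport}).

\medskip\noindent
\textbf{Theorem.} \emph{For every operation and every $T>0$,}
\begin{equation}\label{main}
Q_*=-\Delta S+\mathcal D\ ,\qquad
\mathcal D:=\inf_{\text{flows}}\mathcal A
=2\sup_{\text{subsolutions }\psi\in\mathcal F}[\psi]\ \in[0,\infty]\ .
\end{equation}
\emph{If $\mathcal D$ is finite, it is attained by a flow. There is then a
sequence of protocols, with $n$ depending only on $d$ and $k$, along which
(\ref{task}) holds in $L^1$, $Q\to Q_*$, $\Sigma\to\mathcal D$ and
$\KL(m_T|\mathsf P\rho_\io\otimes\nu)\to0$.}
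\medskip

Call the last expression in (\ref{main}) $\mathcal D'$. We prove in turn that
$\mathcal D'\le Q_*+\Delta S$, that $\mathcal D\le\mathcal D'$, and that
$Q_*+\Delta S\le\mathcal D$.

Consider a sequence that performs the operation with $Q$ bounded above. The
continuity equation bounds $\av{|x_T|^2}$ by $2\av{|x_0|^2}+2T\Sigma$, so
$S(\mathsf P\rho_\io)\le\text{const}+\frac d2\ln(1+\Sigma)$. By (\ref{heat}),
$\Sigma$ and $\av{|x_T|^2}$ are bounded. Entropy is upper semicontinuous under
weak convergence with bounded second moments, and so
$\limsup S(\mathsf P\rho_\io)\le S(\rho_\ff)$. For a subsolution $\psi$ and
$\hat c\in C_c(\R^d;\R^k)$, convexity in $c$ gives
\[
\av{\psi(x_T,C_T,T)}\ge
\av{\psi(x_T,\hat c(x_T),T)+\nabla_c\psi(x_T,\hat c(x_T),T)\cdot(c_\io(x_0)-\hat c(x_T))}\ .
\]
We pass to the limit by (\ref{task}), and then let $\hat c\to c_\ff$ in
$L^2(\rho_\ff)$. With (\ref{verify}) this yields $\liminf\Sigma\ge2[\psi]$, and
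(\ref{heat}) gives the first inequality.

The second follows by a duality argument in the manner of
Brenier~\cite{Brenier}. Suppose $\mathcal D'<\infty$, and let $\hat\Omega$ be
the one-point compactification of $\Omega$. The map
$\psi\mapsto(\partial_t\psi,\nabla_x\psi,B,H)$ embeds $\mathcal F$ in the space
of continuous functions $(\omega,p,B,H)$ on $\hat\Omega$, with $H$ symmetric.
In that space the conditions
\[
H>0\ ,\qquad \omega+\tfrac12|p|^2+\tfrac14\tr(B^\top H^{-1}B)<0
\]
define an open convex set $\mathcal O$. It meets $\mathcal F$, for instance at
$|c|^2-t$, and $[\psi]\le\mathcal D'/2$ on the intersection. By the
Hahn--Banach theorem, $[\,\cdot\,]$ extends to a continuous linear functional
with the same bound on $\mathcal O$. We represent it as
$\int(\omega\,d\mu+p\cdot dj-B:d\Gamma-H:d\mathsf K)$.

If $\left(\begin{smallmatrix}N&B^\top/2\\B/2&H\end{smallmatrix}\right)$ is
continuous and positive definite, all positive multiples of $(-\tr N,0,B,H)$ lie
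in $\mathcal O$. This forces the matrix inequality in (\ref{flow}). The points
$(-|p|^2/2,p,0,0)$ lie in the closure of $\mathcal O$, which forces $j=v\mu$
with $\int|v|^2d\mu\le\mathcal D'$. Restriction to $\Omega$ gives a flow with
$\mathcal A\le\mathcal D'$. Taking $\psi=|c|^2$ shows that this flow also
satisfies
\begin{equation}\label{budget}
2\tr\mathsf K(\Omega)\le\int|c_\io|^2\rho_\io-\int|c_\ff|^2\rho_\ff\ .
\end{equation}

The third inequality is the substantial one, and occupies the next three parts.

%%%%%
\textit{Smoothing a flow:}
In any dimension, let $\gamma(y)=\prod_l(2\cosh^2y_l)^{-1}$. This is a
probability density, and $\nabla\ln\gamma$ belongs to $C_b^\infty$, the class of
functions bounded with all their derivatives.

\medskip\noindent
\textbf{Lemma.} \emph{Let a flow have action $\mathcal A<\infty$. For every
small $\eta>0$ there are $T'\in(T,T+\eta)$, functions
$\hat c_\io,\hat c_\ff\in C_c^\infty(\R^d;\R^k)$, and smooth probability
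densities $\hat\mu_t$ solving (\ref{transport}) on $[0,T']$ with smooth
compactly supported $v,G,K$, as follows. Denote the end densities by $\hat\mu_i$
and their $x$-marginals by $\hat\rho_i$.}
\begin{enumerate}
\item[(i)] \emph{$\hat\mu_t=\mu'_t+b(x)\gamma(c)$, where
$0\le\mu'\in C_c^\infty$, and $b$ is smooth, positive and a multiple of $\gamma$
outside a compact set.}
\item[(ii)] \emph{The action is at most $\mathcal A+\eta$. Both
$\iint\hat\mu\tr K$ and $\sup\hat\rho_\ff$ are bounded independently of $\eta$.}
\item[(iii)] \emph{$\|\hat\rho_i-\rho_i\|_1$,
$\|\hat c_i\hat\rho_i-c_i\rho_i\|_1$ and $\int|c-\hat c_i(x)|\,\hat\mu_i$ are at
most $\eta$.}
\item[(iv)] \emph{$\KL(\rho_\io|\hat\rho_\io)\le\eta$ and
$\sup|v|^2\int(\rho_\io-(1+\eta)\hat\rho_\io)_+\le\eta$.}
\end{enumerate}

To prove it, first choose $\hat c_i$ with $\int|\hat c_i-c_i|\rho_i\le\eta/2$.
Continue the flow by $\mu_\io$ for $t<0$ and by $\mu_\ff$ for $t>T$, with zero
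fluxes $j,\Gamma,\mathsf K$. Mollify in all variables, with a compactly
supported product kernel of small width $\varepsilon$. This preserves the
equation and the matrix inequality, and does not increase the action. We get a
smooth solution on an interval of length $T'=T+2\varepsilon$, which we shift to
start at $0$. Its end states are the mollified $\mu_i$. They satisfy (iii)
strictly, and their $x$-marginals are bounded by $\sup\rho_i$.

Next multiply the density and the fluxes by a cutoff $\chi((x,c)/R)$ that equals
one near the origin. The left side of (\ref{transport}) becomes an error $e$,
supported where $R\le|(x,c)|\le2R$. It is bounded by a constant times $R^{-1}$
times the size of the mollified fluxes and their first derivatives, which are
integrable. Hence $\bar e=\int|e|\,dt$ satisfies $\int(1+|c|)\bar e\to0$ and
$\sup_x\int\bar e\,dc\to0$ as $R\to\infty$. Choose $b_1\in C_c^\infty$ with
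$b_1\ge\bar e$ and the same two properties, and put
\[
\mu'_t=\chi\mu_t+b_1-\int_0^te\,dt'\ \ge\ \chi\mu_t\ .
\]
With the truncated fluxes, $\mu'$ solves the equation exactly. So does
$\mu'+b(x)\gamma(c)$. Raising the density preserves the matrix inequality and
lowers the action.

Let $\rho'=\int\mu'_0\,dc$, which is close to $\rho_\io$ in $L^1$. Take
$b=\varepsilon\gamma+b_2$, where $b_2\in C_c^\infty$ lies between $0$ and
$\sup\rho_\io$ and approximates $(\rho_\io-\rho')_+$ in $L^1$ and almost
everywhere. Finally divide by the total mass, which is close to one. For small
$\varepsilon$ and large $R$ this gives (i)--(iii). As the approximation $b_2$
improves, $\sup|v|$ stays bounded because $b\ge\varepsilon\gamma$, while
$\int(\rho_\io-\rho'-b)_+\to0$. Also
$\limsup\int\rho_\io\ln[\rho_\io/(\rho'+b)]\le0$ by Fatou's lemma, with the
integrable majorant $\rho_\io\ln_+(\rho_\io/\varepsilon\gamma)$. This gives (iv)
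and proves the Lemma.

%%%%%
\textit{From a flow to a potential:}
We store $c$ in auxiliary coordinates of very small range, so that moving it is
almost free. We then confine the state near a corrugated surface, whose
intrinsic metric produces the diffusion required by $G$ and $K$.

Fix $\eta$, take the data of the Lemma, and write $\mu$ for $\hat\mu$. Choose
$0<\delta<\eta$ with $\delta\sup|\nabla\hat c_i|^2\le\eta^2$. We run the
solution on the \emph{main interval} $[2\delta,T-2\delta]$, faster by the factor
$1/\theta$, where $\theta=(T-4\delta)/T'<1$. From now on $v$ is the accelerated
velocity, while $G$ and $K$ keep their values. If $\mathsf e_a$ is the unit
vector along $c_a$, then (\ref{transport}) reads
\begin{equation}\label{cont}
\partial_t\mu+\nabla\cdot(\mu V)=0\ ,\quad V_x=v\ ,\quad
V_a=\dv_\mu(\theta^{-1}M\mathsf e_a)\ ,\quad
M=\begin{pmatrix}I&G^\top\\G&K\end{pmatrix}\ge0\ .
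\end{equation}
Three more parameters will appear. We write $o(1)$ for a quantity that vanishes
when first $\epsilon\to0$, then $\lambda\to\infty$, and then $\Lambda\to\infty$.
Constants in error terms may depend on the parameters whose limit is taken
later.

Put $\kappa=(1-\theta)/2$ and $M_1=\theta M+\kappa I$. We add one coordinate
$h$, which will act as a weight supplying the force $v$. On the space of
$q=(x,c,h)$ set $V_h=0$ and
\begin{equation}\label{metric}
\bar\mu=\mu\,\Lambda^{-1}\gamma(h/\Lambda)\ ,\qquad
g=M_1^{-1}+\Lambda^2(dh-v\cdot dx)^2\ .
\end{equation}
The metric $g$ is uniformly positive and in $C_b^\infty$. The $xx$ block of
$M_1$ is $(1-\kappa)I$, so $|dx|^2\le(1-\kappa)g$. For a bounded vector field
$W(x,c)$ define its lift $W^\uparrow=(W,v\cdot W_x)$. Direct computation gives
\begin{equation}\label{lift}
\begin{gathered}
g^{-1}dc_a=(M_1\mathsf e_a)^\uparrow\ ,\qquad
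|W^\uparrow|_g^2=W\cdot M_1^{-1}W\ ,\\
\dv_{\bar\mu}W^\uparrow=\dv_\mu W+O(\Lambda^{-1})\ ,\qquad
|dh-v\cdot dx|_{g^{-1}}=\Lambda^{-1}\ .
\end{gathered}
\end{equation}

We now realize $g$ by Nash's spirals~\cite{Nash}, with phases that are carried
by $V$. Let $D_t=\partial_t+V\cdot\nabla$, and let $\Theta_t$ be the inverse of
the flow map of $V$, so that $D_t\Theta=0$. In the coordinates $\Theta$, the
matrix of $g-|dx|^2$ ranges in a compact set of positive definite matrices.

Let $N_*$ be the dimension of the space of symmetric matrices of size $d+k+1$.
Any positive definite matrix is a sum of $N_*$ squares of linear forms that form
a basis of that space, as one sees by applying a congruence to one such sum.
Nearby matrices have positive coefficients in the same basis. Patch these
representations with a partition of unity $\sum\chi_l^2=1$ attached to a fine
cubic grid in matrix space. The result is a finite sum
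\[
g-|dx|^2=\sum_j\alpha_j^2\,(d\vartheta_j)^2\ ,\qquad
\alpha_j\in C_b^\infty\ ,\qquad\vartheta_j\ \text{linear in }\Theta\ .
\]
Sorting the grid points by parity splits the terms into $N_*2^{N_*}$ families,
within each of which the $\alpha_j$ have disjoint supports. Give each family a
plane. Let the component of $F_t(q)$ in that plane be the sum of
$\lambda^{-1}\alpha_j(\cos\lambda\vartheta_j,\sin\lambda\vartheta_j)$ over the
family. With $n=k+1+N_*2^{N_*+1}$, define
\[
\iota_t(q)=(x,\,c/\lambda,\,h/\lambda,\,F_t(q))\in\R^{d+n}\ ,\qquad
E=\nabla_q\iota\ ,\qquad\mathbf v=(v,0)\in\R^{d+n}\ .
\]
We have $|dF|^2=\sum_j[\alpha_j^2(d\vartheta_j)^2+\lambda^{-2}(d\alpha_j)^2]$
and $D_t\vartheta_j=0$. Therefore
\begin{equation}\label{nash}
\tilde g:=E^\top E=g+O(\lambda^{-2})\ ,\qquad
\mathbf V:=D_t\iota=\mathbf v+O(\lambda^{-1})\ .
\end{equation}

The two end intervals connect this to a product state. On $[0,\delta]$ set $F=0$
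and interpolate $\mu$ linearly from $\hat\rho_\io\otimes\gamma$ to
$\hat\mu_\io$. This is achieved by a smooth bounded $V$ with $V_x=0$. Indeed,
let $\mu^{(a)}$ be $\mu'_0$ with $c_1,\dots,c_a$ integrated out and replaced by
factors $\gamma$. We can take
$\mu V_a=\delta^{-1}\int_{-\infty}^{c_a}(\mu^{(a)}-\mu^{(a-1)})\,dc_a'$. This
flux has compact support in $x$ and is bounded by a multiple of $\gamma(c)$,
while $\mu\ge b\gamma$. On $[\delta,2\delta]$ set $V=0$ and let $F$ grow
linearly to $F_{2\delta}$. On $[T-2\delta,T]$ do the same in reverse order,
ending at $\hat\rho_\ff\otimes\gamma$. On both end intervals $\mathbf V_x=v=0$
and $\mathbf V=O(\lambda^{-1})$.

Every point is uniquely $\xi=\iota_t(q)+(0,y)$, with $y$ in the block of $F$.
The Jacobian of $(q,y)\mapsto\xi$ is constant. Define the probability density
\[
\bar m_t(\xi)\propto\bar\mu_t(q)\,\gamma(y/\epsilon)\ .
\]
The field $\mathbf V(q)$ moves $q$ with velocity $V$ and keeps $y$ fixed. Hence
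it transports $\bar m$. The end values of $\bar m$ are $\hat\rho_\io\otimes\nu$
and $\hat\rho_\ff\otimes\nu$, with the same product $\nu$ of rescaled densities
$\gamma$. We take $\nu$ as the rest density. In the coordinates $(q,y)$ one also
sees that
\begin{equation}\label{div}
\dv_{\bar m}(EW)=\dv_{\bar\mu}W\quad\text{for every field }W(q)\ .
\end{equation}

Functions are extended off the surface as follows. Suppose $f(q,t)$ and a field
$Y(q,t)\in\R^{d+n}$ in $C_b^\infty$ satisfy $E^\top Y=df$. Put
$f^Y=f+\sum_lY_l\sin y_l$, where the sum runs over the block of $F$. Since
$Y\cdot d\xi=df+\sum_lY_l\,dy_l$,
\begin{equation}\label{extend}
\nabla f^Y=Y+O(1\wedge|y|)\ ,\qquad
(\partial_t+\mathbf V\cdot\nabla)f^Y=D_tf+O(1\wedge|y|)\ ,
\end{equation}
with constants independent of $\epsilon$. On the main interval let
$\varphi=h^Y$, with $Y=\mathbf v+E\tilde g^{-1}(dh-v\cdot dx)$. On the end
intervals let $\varphi=0$. Our protocol is
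\begin{equation}\label{protocol}
U=-\ln\bar m-\varphi\ .
\end{equation}
Its force is in $C_b^\infty$ on each of the five time intervals, so it is
admissible. By (\ref{lift}), (\ref{nash}) and (\ref{extend}), the field
$\mathbf f=\nabla\varphi-\mathbf V$, which does not depend on $\epsilon$,
satisfies
\begin{equation}\label{force}
|\mathbf f|\le\Lambda^{-1}+O(\lambda^{-1})+O(1\wedge|y|)\ .
\end{equation}

%%%%%
\textit{Accuracy and heat of the protocol:}
Let $\bar P$ be the law of the diffusion with drift $\mathbf V+\nabla\ln\bar m$
started from $\bar m_0$. Its density is $\bar m_t$ and its current velocity is
$\mathbf V$. Under $\bar P$ we have $\av{|y_t|^2}=O(\epsilon^2)$. We first show
that this reference process does the right thing.

Let $C$ and $\mathfrak L$ be as in (\ref{posterior}), for $\bar P$ and the input
$\hat c_\io(x_0)$. Suppose that a smooth $\tilde C$ with bounded derivatives
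satisfies $\mathfrak L\tilde C=\sigma-\dv_{\bar m}R$ on $[t',t'']$. With norms
taken under $\bar m$,
\begin{equation}\label{stable}
\|C-\tilde C\|_1(t'')\le\|C-\tilde C\|_1(t')+2\int_{t'}^{t''}\|\sigma\|_2\,dt
+\Big(\int_{t'}^{t''}\|R\|_2^2\,dt\Big)^{1/2}.
\end{equation}
To see this, put $C'=\av{\tilde C(\xi_{t'},t')\,|\,\xi_t}$. By the Markov
property, $\|C-C'\|_1$ does not increase. The difference $e=\tilde C-C'$
vanishes at $t'$, and the energy identity gives
$\frac d{dt}\|e\|_2^2\le2\|e\|_2\|\sigma\|_2+\frac12\|R\|_2^2$. These two facts
imply (\ref{stable}).

On the end intervals we take $\tilde C=\hat c_i(x)$. Then $\sigma=0$ and
$R=\nabla\hat c_i$, so each end interval contributes at most $\sqrt2\,\eta$.

On the main interval we take $\tilde C_a=c_a^Y$ with $Y=E\tilde g^{-1}dc_a$. By
(\ref{lift}), (\ref{nash}) and (\ref{extend}),
\[
\nabla\tilde C_a=E(\theta^{-1}M\mathsf e_a)^\uparrow+R_a\ ,\qquad
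R_a=E\big((M_1-\theta^{-1}M)\mathsf e_a\big)^\uparrow+O(\lambda^{-2})+O(1\wedge|y|)\ .
\]
By (\ref{div}), (\ref{lift}) and (\ref{cont}), the first term has weighted
divergence $V_a+O(\Lambda^{-1})$. This cancels $D_tc_a=V_a$, so
$\|\sigma\|_2=o(1)$. Moreover $MM_1^{-1}M\le M/\theta$ and
$M_1^{-1}\le I/\kappa$, which give
\[
\|R\|_2^2\le2\theta^{-1}(\theta^{-1}-\theta)^2\av{\tr K}+2k\kappa+o(1)\ .
\]
By (ii), the time integral of this is $O(\eta)+o(1)$, with a constant
independent of $\eta$. By (iii), each of the two changes of $\tilde C$ costs at
most $\eta+o(1)$. Altogether
\begin{equation}\label{accuracy}
\|C-\hat c_\ff\|_1(T)\le O(\sqrt\eta)+o(1)\ .
\end{equation}

Now let $P'$ be the law of (\ref{sde}) with the potential (\ref{protocol}),
started from $\bar m_0$. Its drift exceeds that of $\bar P$ by $\mathbf f$.
Girsanov's formula and (\ref{force}) give
$\KL(\bar P|P')=\frac14\int\av{|\mathbf f|^2}_{\bar P}\,dt=o(1)$, so the two
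laws differ by $o(1)$ in total variation. Since $\hat c_\io$ is bounded,
(\ref{accuracy}), (iii) and the contraction property of $\mathsf P$ give
\[
\|\mathsf P\rho_\io-\rho_\ff\|_1+\|\mathsf P(c_\io\rho_\io)-c_\ff\rho_\ff\|_1
\le O(\sqrt\eta)+o(1)\ .
\]

It remains to bound the heat. The actual process has law
$P=(\rho_\io/\hat\rho_\io)(x_0)\,P'$, density $m$ and current velocity $u$.
Averages now refer to $P$. Because $\mathbf f$ is bounded independently of
$\epsilon$, the densities $dP/d\bar P$ are uniformly integrable as
$\epsilon\to0$. So $y_t\to0$ in $P$-probability too, and
$\int\av{|\mathbf f|^2}dt=o(1)$. By (ii), (iv) and (\ref{nash}),
\[
\int_0^T\av{|\mathbf V|^2}dt\le
\frac{(1+\eta)(\mathcal A+\eta)}\theta+\frac{T\eta}{\theta^2}+o(1)\ .
\]
Put $\mathbf l=\nabla\ln(m/\bar m)$. Then $u-\mathbf V=\mathbf f-\mathbf l$, and
the entropy balance gives
$\frac d{dt}\KL(m|\bar m)=\av{\mathbf l\cdot(\mathbf f-\mathbf l)}$. Using (iv)
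at $t=0$, we obtain
\[
\KL(m_T|\hat\rho_\ff\otimes\nu)+\frac12\int_0^T\av{|u-\mathbf V|^2}dt\le\eta+o(1)\ .
\]
Hence $\Sigma\le\mathcal A+O(\sqrt\eta)+o(1)$, and the relative entropy in
(\ref{heat}) is at most $\eta+o(1)$. We rewrite (\ref{heat}) as
\[
Q=\Sigma+\KL(m_T|\hat\rho_\ff\otimes\nu)+\int\mathsf P\rho_\io\,\ln\hat\rho_\ff+S(\rho_\io)\ .
\]
Let $\eta\to0$ along a diagonal sequence on which all $o(1)$ terms vanish. Both
$\mathsf P\rho_\io$ and $\hat\rho_\ff$ tend to $\rho_\ff$ in $L^1$, and
$\hat\rho_\ff$ is uniformly bounded. By Fatou's lemma, the upper limit of the
integral is at most $-S(\rho_\ff)$. Thus $Q_*\le\mathcal A-\Delta S$, which is
the third inequality. The flow found by duality is therefore a minimizer, and
applying the construction to it proves the remaining claims of the Theorem.

The Theorem also covers a prescribed joint law of initial and final positions
$(X_\io,X_\ff)$, with marginals as above. Choose a uniformly dense sequence
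$\chi_1,\chi_2,\dots$ in $C_c(\R^d)$. Let $\mathcal D_k$ be the value for
$c_\io=(\chi_1,\dots,\chi_k)$ and $c_\ff=\av{c_\io(X_\io)|X_\ff}$. The law of
$(x_0,x_T)$ converges weakly to the prescribed one exactly when (\ref{task})
holds for all $k$. By a diagonal argument, with $n$ now allowed to grow, the
least heat is $-\Delta S+\sup_k\mathcal D_k$.

%%%%%
\textit{Fast operations and lossless operations:}
Let $\mathcal T$ be the infimum of $\av{|X_\ff-X_\io|^2}$ over couplings of
$\rho_\io$ and $\rho_\ff$ that satisfy $\av{c_\io(X_\io)|X_\ff}=c_\ff(X_\ff)$.
This is a simultaneous transport cost~\cite{WZ}. We claim that
\begin{equation}\label{static}
\big(\sqrt{\mathcal T/T}-\sqrt{2d}\,\big)_+^2\le\mathcal D\le\mathcal T/T\ .
\end{equation}
In particular, $Q_*$ is finite exactly when some Markov kernel performs the
operation, and $T\mathcal D\to\mathcal T$ as $T\to0$.

For the upper bound, move $x$ along straight lines with $c=c_\io(X_\io)$ fixed,
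and take $\Gamma=0$. Put $Z=c_\io(X_\io)-c_\ff(X_\ff)$, and define $\mathsf K$,
concentrated at $t=T$, by
\[
\int H:d\mathsf K=\int_0^1(1-s)\,\av{Z\cdot H(X_\ff,c_\ff(X_\ff)+sZ,T)Z}\,ds\ .
\]
Since $\av{Z|X_\ff}=0$, Taylor's formula gives (\ref{flow}).

For the lower bound we use that the time reversal of (\ref{sde}) is a diffusion
with drift $\nabla U+2\nabla\ln m$, driven by a Brownian motion
$\hat w$~\cite{Follmer}. Averaging the two descriptions, as in~\cite{LZ}, gives
$\xi_T-\xi_0=\int u\,dt+(w_T-\hat w_T)/\sqrt2$. So
$\av{|x_T-x_0|^2}^{1/2}\le\sqrt{T\Sigma}+\sqrt{2dT}$. Along the protocols of
the Theorem, any weak limit of the law of $(x_0,x_T)$ is an admissible coupling.
This proves (\ref{static}).

Call an operation \emph{lossless} if
$\int|c_\ff|^2\rho_\ff=\int|c_\io|^2\rho_\io$. The admissible couplings are then
those with $c_\ff(X_\ff)=c_\io(X_\io)$. If $\mathcal D$ is finite, the minimizer
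has $\mathsf K=0$ by (\ref{budget}), and hence $\Gamma=0$. It solves a
continuity equation with velocity $(v,0)$. Such a solution of finite action is
carried by a probability law on integral curves of the
velocity~\cite[Thm.~8.2.1]{AGS}. These curves keep $c$ fixed, so their end
points form an admissible coupling of cost at most $T\mathcal D$. Thus, at every
duration,
\begin{equation}\label{lossless}
Q_*=-\Delta S+\mathcal T/T\qquad\text{for lossless operations.}
\end{equation}
For constant $c_\io=c_\ff$ this is (\ref{old}). If the inputs have disjoint
supports, and so do the outputs, then
$\mathcal T=\sum_ap_aW_2^2(\rho_\io^a,\rho_\ff^a)$. Exchanging two equally
likely disjoint states, one a translate of the other by $\Delta x$, therefore
costs exactly $|\Delta x|^2/T$.

%%%%%
\textit{Optimal heat for a Gaussian memory:}
Once information may be lost, (\ref{lossless}) can fail. Let $d=k=1$, let
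$\rho_\io=\rho_\ff$ be the standard Gaussian, and take $c_\io(x)=x$ and
$c_\ff(x)=rx$ with $|r|<1$. The task is to restore the density with
$\av{x_0|x_T}=r\,x_T$. Formula (\ref{old}) gives $0$, and
$\mathcal T/T=2(1-r)/T$. The true value is
\begin{equation}\label{gauss}
Q_*=\sup_{\tau>0}\left[\frac{2(1-r)}{T+(1+r)\tau}-\ln\Big(1+\frac T\tau\Big)\right],
\end{equation}
and it vanishes if and only if $T\ge T_r:=2(1-r)/(1+r)$.

We first note that (\ref{flow}) extends to $\psi$ quadratic in $(x,c)$ when
$\mathcal A<\infty$. Testing with $(T-t)|(x,c)|^2\chi((x,c)/R)^2$ and using the
Cauchy--Schwarz inequality bounds the second moment of $\mu$. Cutoffs can then
be removed by dominated convergence. Completing squares as before gives
$\mathcal A\ge2[\psi]$ for a quadratic solution of (\ref{burgers}). Equality
holds if $v=\partial_x\psi$, $G=-B/2H$ and $K=G^2$.

Put $s=\tau+t$, $\bar s=\tau+T-t$, $L=2\tau+T$, $\ell=T+(1+r)\tau$ and
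$b=L/\ell$. The function
\[
\psi=\frac{(x-bc)^2}{2s}-\frac{b^2c^2}{2L}-\frac14\ln\frac s{\bar s}
\]
has $B=-b/s$ and $H=b^2\bar s/(sL)>0$, and satisfies (\ref{burgers}) with
equality. The number $2[\psi]$ is the bracket in (\ref{gauss}). This proves the
lower bound.

For the converse we use centered Gaussian flows, with $v$ linear and $G$,
$K=G^2$ depending on time only. By Fourier transformation, (\ref{transport}) is
then equivalent to
\begin{equation}\label{moments}
\tfrac d{dt}\av{x^2}=2\av{xv}\ ,\qquad
\tfrac d{dt}\av{xc}=\av{cv}-G\ ,\qquad
\tfrac d{dt}\av{c^2}=-2G^2\ .
\end{equation}
We must check that the covariance matrix stays nonnegative.

If $T\ge T_r$, take $v=0$ and $G=(1+r)/2$ up to time $T_r$, and rest
afterwards. The three moments are $1$, $1-Gt$ and $1-2G^2t$. They reach
$1,r,r^2$ at $T_r$, and the determinant is $G^2t(T_r-t)\ge0$. So $Q_*=0$. The
supremum in (\ref{gauss}) is also zero, because the bracket is at most $Q_*$ and
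tends to zero as $\tau\to\infty$.

If $T<T_r$, the bracket is positive for large $\tau$ and tends to $-\infty$ as
$\tau\to0$. It therefore has a positive maximum, at which
$T\ell^2=2(1-r^2)\tau(\tau+T)$. Take $v=(x-bc)/s$ and $G=L/(2b\bar s)$, as
equality requires. With $N=2(1-r)/(T\ell)$ and $A=1+N\tau(\tau+T)$, equations
(\ref{moments}) are solved by
\[
\av{x^2}=A-Ns\bar s\ ,\qquad
b\av{xc}=A-\frac{NLs}2\ ,\qquad
b^2\av{c^2}=A-\frac{Ls}{2\bar s}\ .
\]
The condition on $\tau$ makes the three moments equal to $1,1,1$ at $t=0$ and to
$1,r,r^2$ at $t=T$. The determinant is
\[
\frac{ALs^2}{2b^2}\left[\frac1{\tau(\tau+T)}-\frac1{s\bar s}\right],
\]
which is positive for $0<t<T$. This proves (\ref{gauss}).

For $r=0$ we find $Q_*=2/T-1-\ln(2/T)$ when $T<2$, and $Q_*=0$ afterwards.
Waiting in the fixed harmonic trap only gives $r=e^{-T}$, whereas every
$r\in[(2-T)/(2+T),1)$ is available at arbitrarily small heat. For $T>2$ this
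includes negative values. The mechanism resembles a counterflow exchanger, and
is related to the memory-assisted thermalization of~\cite{COK}. Auxiliary
coordinates are indispensable here. In one dimension $x_T$ increases with $x_0$
for fixed noise, so $r<0$ cannot be reached with $n=0$ at any cost.

%%%%%
In summary, the reduction of optimal protocols to optimal transport extends from
one pair of states to arbitrary operations with bounded end densities of finite
variance. The transported variable becomes the pair of position and posterior,
and Burgers equation acquires the last term of (\ref{burgers}). The value
(\ref{main}) is an infimum, which we approach with increasingly stiff and finely
structured potentials. For a device without auxiliary coordinates we have proved
only that (\ref{main}) is a lower bound, and the last example shows that it can
then be strict.

\end{document}
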